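# Prime Denominators in Semidefinite Programming and Lower Bounds on Structural Constraints for Dextrous Hand Grasping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Helmke, Hüper, and Moore described circular and elliptic friction cones by positive definite matrices without structural constraints, leaving only six linear equations for a hand with any number of fingers. We show that exact formulations of other friction laws can require arbitrarily many structural constraints per finger, whatever the matrix size. This happens even for positively curved laws that are arbitrarily close to Coulomb's law in any fixed finite number of derivatives. The obstruction is arithmetic. If a semidefinite program in $d$ variables depends rationally on a parameter and has a finite optimal value, then every prime in the denominators of the Puiseux exponents of that value is at most $2^d$. This bound is sharp, and the denominators themselves are unbounded already for $d=2$.**

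***Index Terms*—Central path, friction cone, lower bound, optimal grasping, positive definite programming, Puiseux series, spectrahedral shadow.**

## I. Introduction

Grasping force optimization becomes a matrix problem once the friction inequalities are expressed as positive definiteness of a matrix $P$. Six linear equations on $P$ balance the external wrench. Further equations, called structural constraints, may be needed to describe the friction cones. A Newton step then solves a linear system whose order $m$ is the total number of equations.

The formulation in [1] has three structural constraints per point contact and six per soft finger. Helmke, Hüper, and Moore [2] removed all of them by using real and Hermitian $2\times2$ blocks, and so reached $m=6$. The linear matrix inequality (LMI) approach of [3] is economical in the dual sense, since it needs no variables besides the contact forces.

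These formulations use the fact that the limit surface of the contact is a circle or an ellipsoid. Anisotropic and distributed contacts have other convex limit surfaces [4]. Every semialgebraic point contact law can still be described by $2\times2$ blocks [5], and smooth, positively curved laws have semidefinite descriptions in every dimension [6], [7]. We ask how far the elimination of structural constraints extends. In particular, do a few constraints per finger always suffice for laws close to Coulomb's, if arbitrarily large matrices are allowed?

Most lower bounds for semidefinite descriptions concern the matrix size [8]–[10] and do not address this question. The Helton–Vinnikov theorem [11] decides, for planar sets, whether auxiliary variables are needed at all. Sturm's error bound [12] forces many variables when the boundary has very high order contact with a tangent, but it gives no growing bound under positive curvature. We know of no earlier lower bound exceeding one for a positively curved planar set.

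Our approach is to expand the optimal value of a parametric semidefinite program in fractional powers of the parameter. For the largest eigenvalue of a symmetric matrix, only integer powers appear, by Rellich's theorem [13]. For general programs, the denominators can be bounded through algebraic degrees [14], [15], but those bounds grow with the matrix size. The following results hold for all matrix sizes.

- For a program in $d$ variables with data rational in the parameter and a finite optimal value, no prime above $2^d$ divides the denominator of any exponent of that value. No genericity or strict feasibility is assumed. The bound $2^m$ holds for the minimizer of the cost in [2], and for central paths, under $m$ independent equations.
- Every prime up to $2^d$ does occur. The theorem cannot be strengthened to a bound on the denominators, since every power of $3$ occurs with two variables.
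- The least number of structural constraints is additive over the fingers, even for formulations that couple them.
- For each $k\ge2$ and each prime $q$, there are positively curved friction laws, arbitrarily $C^k$-close to the laws in [2], whose exact formulations need $\log_2q+O(\log k)$ structural constraints per finger. The same holds for auxiliary variables in the LMI approach.

The proof draws on two known ideas. Midpoint relations between exponents govern tropical spectrahedra with generic data [16], mediated sets [17], and special second-order cone representations of geometric means [18]. Small subsets of groups without small torsion can be modeled in the integers, with the sharp threshold found by Lev [19]. We combine these with an averaging argument, which handles the cancellations that genericity assumptions exclude.

Section II defines the counts and proves additivity. Section III proves the prime bound, and Section IV shows its sharpness. Friction laws are treated in Section V, and Section VI concludes.

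## II. Grasping Constraints

### A. Friction Cones and Their Formulations

*1) Friction Laws:* Write the force at one contact as $c=(c_1,\tau)$, where $c_1$ is the normal force. Here $\tau=(c_2,c_3)$ for a point contact and $\tau=(c_2,c_3,c_4)$ for a soft finger. A friction law is a compact convex set $L$ with $0$ in its interior. Its friction cone is

$$K=\{(c_1,\tau):c_1\ge0,\ \tau\in c_1L\}.$$

After rescaling the coordinates, $L$ is the unit ball in both models of [2]. The cone $K$ is *proper*: closed, convex, pointed, and with nonempty interior. So is its dual $K^*$. The cone of a hand is the product of the cones of its fingers.

*2) Structural Constraints:* For a proper cone $K\subset\mathbb R^k$, let $\operatorname{str}(K)$ be the least $s$ for which there are real symmetric matrices $A_i,B_l$, of any common size, with

$$\operatorname{int}K=\{(\operatorname{tr}A_iP)_{i=1}^k:\ P\succ0,\ \operatorname{tr}B_lP=0,\ l=1,\dots,s\}.\tag{1}$$

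Block diagonal structure costs nothing in this count, since block diagonal data see only the diagonal blocks of $P$. Hermitian data can be replaced by real data of twice the size. Thus [2] shows that $\operatorname{str}(K)=0$ for circular and elliptic laws. Adding the force balance to a formulation (1) of the cone of a hand gives $m=6+s$ equations.

*3) Auxiliary Variables:* For a proper cone $C\subset\mathbb R^k$, let $\operatorname{aux}(C)$ be the least $s$ for which

$$C=\Big\{y:\ \sum_iy_iA_i+\sum_{l=1}^sz_lB_l\succeq0\ \text{ for some }z\in\mathbb R^s\Big\}.\tag{2}$$

Either count is infinite if no such description exists.

### B. Duality and Additivity

It is convenient to write (2) as $C=\pi(S)$ with $S=\{v\in E:M(v)\succeq0\}$, where $\pi$ and $M$ are linear and $\dim E=k+s$. We call this a *lift* of $C$. Replacing $E$ by the span of $S$ and deleting the common kernel of the matrices, we may assume that some $M(v)$ is positive definite.

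For $v_0\in S$, let $M'(v)$ be the restriction of the quadratic form $M(v)$ to $\ker M(v_0)$. Then $M'(v_0)=0$ and

$$S\subset\{M'\succeq0\}\subset\operatorname{cl}(S+\mathbb Rv_0).\tag{3}$$

Indeed, $M'(v)\succ0$ implies $M(v+\lambda v_0)\succ0$ for large $\lambda$, and such $v$ are dense in $\{M'\succeq0\}$.

The next lemma is standard conic duality, with the dimensions recorded.

*Lemma II.1:* For every proper cone $K$, $\operatorname{str}(K)=\operatorname{aux}(K^*)$.

*Proof:* Suppose some $P\succ0$ is orthogonal to all $B_l$. By duality under Slater's condition, the right side of (2) is then the dual cone of the right side of (1). Hence $\operatorname{aux}(K^*)\le\operatorname{str}(K)$.

Conversely, take a lift of $K^*$ of least dimension. If $S$ contained $v_0\ne0$ with $\pi(v_0)=0$, then by (3) the map $M'$ would give a smaller lift on $E/\mathbb Rv_0$. Thus $\sum z_lB_l\succeq0$ only for $z=0$. By separation, some $P\succ0$ is orthogonal to all $B_l$. The right side of (1) is now a relatively open convex cone with dual $K^*$, so it equals $\operatorname{int}K$. ■

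The following is an analog of the additivity of positive semidefinite rank [21].

*Theorem II.1:* Both $\operatorname{aux}$ and $\operatorname{str}$ are additive on products of proper cones.

*Proof:* By Lemma II.1 it suffices to treat $\operatorname{aux}$. Subadditivity is clear. Let $C_i\subset\mathbb R^{k_i}$, and take a lift of $C_1\times C_2$ with $\pi=(\pi_1,\pi_2)$. Put $S_1=S\cap\ker\pi_2$ and $E_1=\operatorname{span}S_1$. Since $S_1=S\cap E_1$ and $\pi_1(S_1)=C_1$,

$$\dim E_1\ge k_1+\operatorname{aux}(C_1).$$

Form $M'$ at a relative interior point $v_0$ of $S_1$. For $v\in S_1$ and small $\delta>0$, both $v$ and $v_0-\delta v$ lie in $S$, so $M'(v)=0$. Hence $M'$ and $\pi_2$ are defined on $E/E_1$. By (3) they give a lift of $C_2$, so

$$\dim E-\dim E_1\ge k_2+\operatorname{aux}(C_2).$$

Adding the two inequalities proves the claim. ■

## III. Primes in Parametric Semidefinite Programs

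### A. Puiseux Series

Let $R$ be the field of convergent real Puiseux series, that is, Laurent series in $t^{1/e}$ for some integer $e\ge1$. An inequality over $R$ means that it holds for all sufficiently small $t>0$. Positive elements of $R$ have square roots in $R$. We use two standard facts [22]. A semialgebraic function on an interval $(0,t_0)$ agrees near $0$ with an element of $R$, and a semialgebraic family of nonempty sets has a semialgebraic selection.

For a nonzero scalar, vector, or matrix $w$ over $R$, its *order* $\nu(w)$ is its least exponent. Its *leading coefficient* is $\bar w=\lim_{t\to0}t^{-\nu(w)}w$. A prime *occurs* in a series if it divides the reduced denominator of an exponent with nonzero coefficient.

Fix a prime $q$. Let $\Gamma$ be the group of rationals with denominator prime to $q$, and write $\equiv$ for congruence modulo $\Gamma$. Every element of $\mathbb Q/\Gamma$ has order a power of $q$. The series in which $q$ does not occur form a subfield $F$, which contains the rational functions. Sorting terms by the class of their exponent gives

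$$R=\bigoplus_{\omega\in\mathbb Q/\Gamma}t^\omega F.\tag{4}$$

### B. Moving a Feasible Point

We show that a feasible point involving a large prime can be moved substantially without losing feasibility. Two preparations are needed.

*Lemma III.1:* Every finite-dimensional $F$-subspace $W\subset R^n$ has a basis in which the vectors whose orders lie in any one class modulo $\Gamma$ have linearly independent leading coefficients. For $n=1$, the orders are therefore pairwise incongruent.

*Proof:* By (4), $R^n$ is the direct sum of the one-dimensional spaces $t^\omega Fe_i$. Choose any nonzero $w_1\in W$ and an index $i$ with $(\bar w_1)_i\ne0$. The vectors of $W$ with zero component in $t^{\nu(w_1)}Fe_i$ form a complement of $Fw_1$. Continue in this complement. Any later vector $w_j$ with $\nu(w_j)\equiv\nu(w_1)$ has $(\bar w_j)_i=0$. The leading coefficients in each class thus form a triangular system. ■

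The next lemma is a case of Lev's rectification theorem [19]. We include a short proof.

*Lemma III.2:* Let $\omega_0=0,\omega_1,\dots,\omega_r$ be pairwise incongruent rationals, with $2^r<q$. There are distinct real numbers $\theta_0=0,\theta_1,\dots,\theta_r$ such that

$$\omega_a+\omega_b\equiv2\omega_l\quad\Longrightarrow\quad\theta_a+\theta_b=2\theta_l.\tag{5}$$

*Proof:* Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb Z^r$, and put $e_0=0$. Form the matrix $Z$ with a row $(e_a-e_l)+(e_b-e_l)$ for each congruence in (5). A matrix with rows of the form $e_a-e_l$ is totally unimodular. By multilinearity, every minor of $Z$ has absolute value at most $2^r$.

Suppose that $\theta_a-\theta_b$ vanishes on $\ker Z$ for some $a\ne b$. Then $e_a-e_b$ lies in the row space of $Z$. By Cramer's rule, $\delta(e_a-e_b)$ is an integer combination of the rows for some nonzero minor $\delta$. Hence $\delta(\omega_a-\omega_b)\equiv0$. Since $|\delta|<q$, this gives $\omega_a\equiv\omega_b$, a contradiction. A generic $\theta\in\ker Z$ therefore has the required properties. ■

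*Lemma III.3:* Let $v_0=1,v_1,\dots,v_r\in R$ have pairwise incongruent orders $\omega_l$, where $r\ge1$ and $2^r<q$. Take $\theta_l$ from Lemma III.2 and put

$$\kappa_l(\lambda)=\lambda^{\theta_l}\int_1^2u^{\theta_l}\,du.$$

If $X_0,\dots,X_r$ are symmetric matrices over $F$ with $X=\sum_lv_lX_l\succeq0$, then for every real $\lambda>0$,

$$X^{(\lambda)}:=\sum_l\kappa_l(\lambda)v_lX_l\succeq0.\tag{6}$$

Note that $\kappa_0=1$, while each $\kappa_l$ with $l\ge1$ takes every positive value.

*Proof:* Factor $X=Y^\top Y$ over $R$, and apply Lemma III.1 to the space $YF^n$ to get a basis $w_1,\dots,w_{n'}$. If $u\in F^n$ and $Yu=0$, then $X_lu=0$ for all $l$, because the $v_l$ are independent over $F$. After a congruence over $F$ and deletion of common zero rows and columns, we may thus assume that $X_{ij}=w_i^\top w_j$.

Put $\mu_i=\nu(w_i)$ and $T=\operatorname{diag}(t^{-\mu_i})$. As $t\to0$,

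$$TXT\to G=(\bar w_i^\top\bar w_j)_{i,j}.$$

For fixed $i,j$, the nonzero terms $v_l(X_l)_{ij}$ have different orders, so none has smaller order than their sum. Each $v_lTX_lT$ therefore has a limit $G_l$. These limits satisfy $G=\sum G_l$ and

$$(G_l)_{ij}\ne0\quad\Longrightarrow\quad\mu_i+\mu_j\equiv\omega_l.\tag{7}$$

Since $G_{ii}>0$, there is a unique index $l(i)$ with $2\mu_i\equiv\omega_{l(i)}$. By (7) and (5), $(G_l)_{ij}\neq0$ implies $\theta_{l(i)}+\theta_{l(j)}=2\theta_l$. With $D_\lambda=\operatorname{diag}(\lambda^{\theta_{l(i)}/2})$, this says that

$$D_\lambda G_lD_\lambda=\lambda^{\theta_l}G_l.$$

The matrix $G$ may be singular, but we claim that its average

$$H=\int_1^2D_uGD_u\,du$$

is positive definite. If $\xi^\top H\xi=0$, then $\sum_i\xi_iu^{\theta_{l(i)}/2}\bar w_i=0$ for all $u\in[1,2]$. Distinct powers of $u$ are linearly independent, so

$$\sum_{i:\,l(i)=l}\xi_i\bar w_i=0\quad\text{for each }l.$$

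Since $q$ is odd, the $\mu_i$ in each such sum are congruent. Lemma III.1 gives $\xi=0$, as claimed.

Finally,

$$TX^{(\lambda)}T\to\sum_l\kappa_l(\lambda)G_l=D_\lambda HD_\lambda\succ0,\tag{8}$$

which proves (6). ■

### C. The Optimal Value

Consider the program

$$f(t)=\inf\Big\{g(t)^\top x:\ x\in\mathbb R^d,\ M_0(t)+\sum_{i=1}^dx_iM_i(t)\succeq0\Big\}.\tag{9}$$

The entries of $g$ and of the symmetric matrices $M_i$ are real rational functions. We can now prove the main result.

*Theorem III.1:* If $f(t)$ is finite for all small $t>0$, then every prime occurring in $f$ is at most $2^d$.

*Proof:* The function $f$ is semialgebraic, so $f\in R$. Suppose that a prime $q>2^d$ occurs in it, and let $\omega$ be the least exponent of $f$ outside $\Gamma$. Choose an integer $j>\omega$ and a feasible $x\in R^d$ whose objective $y=g^\top x$ satisfies $f\le y\le f+t^j$. Write $y=y_0+v_1$, where $y_0$ is the component in $F$ under (4). Then $\nu(v_1)=\omega$.

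Apply the construction in Lemma III.1 to

$$V=\operatorname{span}_F(1,x_1,\dots,x_d),$$

starting with $v_0=1$ and $v_1$. This gives a basis $v_0,\dots,v_r$ with incongruent orders and $1\le r\le d$. The matrix $X=M_0+\sum x_iM_i$ has entries in $V$, so it has the form required in Lemma III.3.

Let $\varphi:V\to V$ be the $F$-linear map with $\varphi(v_l)=\kappa_l(\lambda)v_l$. Since $\varphi(1)=1$,

$$M_0+\sum_i\varphi(x_i)M_i=X^{(\lambda)}\succeq0.$$

The point $\varphi(x)$ is thus feasible, with objective $y_0+\kappa_1(\lambda)v_1$. Choose $\lambda$ so that $\kappa_1=1/2$ if $v_1>0$, and $\kappa_1=3/2$ if $v_1<0$. The objective becomes

$$y-|v_1|/2\le f+t^j-|v_1|/2<f,$$

a contradiction. ■

### D. The Optimal Grasp

By [2, Theorem III.1], the optimal matrix $P^*$ depends smoothly on the data while the grasp remains strictly feasible. Fractional powers can appear when the data approach the limit of feasibility or the load becomes infinite. They obey the same restriction.

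*Theorem III.2:* Let the symmetric matrices $C,A_1,\dots,A_m$ and the scalars $b_1,\dots,b_m$ be rational in $t$. Suppose that, for small $t>0$, the $A_j$ are linearly independent and $\operatorname{tr}(CP)-\log\det P$ has a minimizer $P^*(t)$ subject to $P\succ0$ and $\operatorname{tr}A_jP=b_j$ for all $j$. Then every prime occurring in an entry of $P^*$ is at most $2^m$.

*Proof:* The optimality conditions give $X:=(P^*)^{-1}=C-\sum x_jA_j$ for a unique $x\in R^m$. Fix a prime $q>2^m$. It suffices to show that $x\in F^m$.

Otherwise, Lemma III.1 gives a basis $v_0=1,\dots,v_r$ of $\operatorname{span}_F(1,x_1,\dots,x_m)$ with $r\ge1$. Write $X=\sum v_lX_l$. For $l\ge1$, the matrix $X_l$ is a nonzero $F$-combination of the $A_j$, so

$$a_l:=\operatorname{tr}(X^{-1}X_l)\in F.$$

These traces are invariant under congruence, so we may use the normalization and notation of the proof of Lemma III.3. No rows are deleted, since $X\succ0$. If $n$ is the matrix size, then

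$$0\le\operatorname{tr}(X^{-1}X^{(\lambda)})=n+\sum_{l\ge1}(\kappa_l(\lambda)-1)a_lv_l.\tag{10}$$

The nonzero $a_lv_l$ have distinct nonzero orders. If the least order were negative, a suitable $\lambda$ would make (10) tend to $-\infty$. Hence (10) tends to $n$ for every $\lambda$.

We have $TXT\preceq\gamma I$ for a constant $\gamma$, so (8) gives $\operatorname{tr}(D_\lambda HD_\lambda)\le\gamma n$ for all $\lambda>0$. This forces $l(i)=0$ for every $i$. Thus all $\mu_i$ lie in $\Gamma$, and a further congruence over $F$ makes $T=I$. By (7), $G_l=0$ for $l\ge1$. Consequently, both $X$ and $X_0$ tend to $H\succ0$.

Choose the unique $l\ge1$ for which $v_lX_l$ has least order. Then

$$\operatorname{tr}(X_0^{-1}X_l)-a_l=\operatorname{tr}\big(X_0^{-1}(X-X_0)X^{-1}X_l\big).$$

The left side lies in $F$. The right side has the nonzero leading coefficient $\bar v_l\operatorname{tr}((H^{-1}\bar X_l)^2)$, at the order $\omega_l+2\nu(X_l)\notin\Gamma$. This is a contradiction. ■

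In the setting of [2], $m=6$, so no prime above $61$ occurs, whatever the number of fingers.

With constant $A_j,b_j$ and $C=C_0/t$, the curve $P^*(t)$ is the central path of a semidefinite program. If it converges as $t\to0$, then $P^*(t^\rho)$ is analytic at $0$ for an integer $\rho$ with no prime factor above $2^m$. The bound on $\rho$ in [15] depends on the matrix size as well as on $m$.

## IV. Sharpness of the Prime Bound

### A. Every Prime up to $2^d$ Occurs

We recall a known construction [20], [18]. For integers $0<b<a$, put

$$C_{a,b}=\{(u,v,w)\in\mathbb R_+^3:\ u^a\le v^bw^{a-b}\}.$$

*Lemma IV.1:* $\operatorname{aux}(C_{a,b})\le\lceil\log_2a\rceil-1$.

*Proof:* Let $l=\lceil\log_2a\rceil$. For nonnegative variables, the defining inequality is equivalent to $u^{2^l}\le v^bw^{a-b}u^{2^l-a}$. This has the form

$$u^{2^l}\le g_1^{n_1}g_2^{n_2}g_3^{n_3},\qquad n_1+n_2+n_3=2^l.$$

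Either all $n_i$ are even or exactly two are odd, say $n_1\le n_2$. In the second case, introduce $g\ge0$ with $g^2\le g_1g_2$, which is an LMI, and replace the right side by $g^{2n_1}g_2^{n_2-n_1}g_3^{n_3}$. In both cases, taking square roots reduces $l$ by one. After $l-1$ steps, the remaining inequality is itself a $2\times2$ LMI. ■

Maximizing $u$ subject to $(u,t,1)\in C_{q,1}$ gives $t^{1/q}$ with at most $\lceil\log_2q\rceil$ variables. Together with Theorem III.1, this proves the following.

*Corollary IV.1:* A prime $q$ occurs in the finite optimal value of some program (9) in $d$ variables if and only if $q\le2^d$. Moreover, $\operatorname{aux}(C_{q,1})=\lceil\log_2q\rceil-1$ for every prime $q$.

### B. The Denominators Are Unbounded

One might expect the denominators themselves to be at most $2^d$. This is false, because the same two variables can be reused at successively smaller scales.

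*Theorem IV.1:* For every $j\ge0$, there is a program (9) with $d=2$, with a bounded and strictly feasible constraint set for small $t>0$, whose optimal value has an exponent with denominator divisible by $3^j$.

*Proof:* We use induction, with objective $x_1$ and Laurent polynomial data. The unit disc serves for $j=0$.

Let $M(\sigma;\xi)=M_0+\xi_1M_1+\xi_2M_2$ be such a program for $j$, with parameter $\sigma$ and value $f(\sigma)$. By semialgebraicity, there is an integer $J\ge1$ such that, for small $\sigma>0$, its feasible set lies in $|\xi|<\sigma^{-J}$ and contains a point $\xi^0$ with $M(\sigma;\xi^0)\succeq\sigma^JI$. We also require $\|M_i(\sigma)\|\le|\sigma|^{-J}$ for small complex $\sigma$.

Let $h$ be a large integer, let $\zeta$ be a primitive cube root of unity, and put $t=\sigma^3$ and $\sigma_i=\zeta^i\sigma$ for $i=0,1,2$. Define

$$\begin{aligned}Q_i&=\sigma_i^hM_0(\sigma_i)+(x_1-\sigma_i)M_1(\sigma_i)+(x_2-\sigma_i^2)M_2(\sigma_i),\\ L_i&=t^{-J}(1+x_1/\sigma_i+x_2/\sigma_i^2)I.\end{aligned}$$

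With the block Vandermonde matrix $U=(\sigma_i^aI)_{i,a=0,1,2}$, set

$$\widetilde M=U^\top\begin{bmatrix}Q_0&L_2&L_1\\L_2&Q_1&L_0\\L_1&L_0&Q_2\end{bmatrix}U.$$

Replacing $\sigma$ by $\zeta\sigma$ permutes the indices cyclically. For real $\sigma$ and $x$, complex conjugation exchanges the indices $1$ and $2$. Both operations fix $\widetilde M$. It is therefore real symmetric, affine in $x$, and a Laurent polynomial in $t$. Since conjugation exchanges the last two block rows of $U$, we also have

$$\widetilde M=U^H\begin{bmatrix}Q_0&L_2&L_1\\L_1&L_0&Q_2\\L_2&Q_1&L_0\end{bmatrix}U,\tag{11}$$

where $U^H$ is the conjugate transpose and the middle factor is Hermitian.

Substitute $x=(\sigma,\sigma^2)+\sigma^h\xi$. Uniformly on the disc $|\xi|\le\sigma^{-J}$,

$$\begin{aligned}Q_0&=\sigma^hM(\sigma;\xi),& Q_1,Q_2&=O(\sigma^{-J}),\\ L_0&=(3+o(1))\sigma^{-3J}I,& L_1,L_2&=O(\sigma^{h-4J-2}).\end{aligned}$$

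The lower right $2\times2$ block of the middle factor in (11) is thus at least $\sigma^{-3J}I$. Its Schur complement is $\sigma^h(M(\sigma;\xi)-Z)$, where

$$0\preceq Z\preceq\eta I,\qquad\eta=O(\sigma^{h-5J-4}).$$

Within the disc, the new feasible set therefore lies between $\{M\succeq\eta I\}$ and $\{M\succeq0\}$, and $\xi^0$ is strictly feasible. The new set is convex and misses the boundary circle, so it lies entirely in the disc.

Moving an old optimal point a fraction $\eta\sigma^{-J}$ of the way to $\xi^0$ makes it feasible for the new program. Hence the new optimal value is

$$\sigma+\sigma^h\big(f(\sigma)+O(\sigma^{h-7J-4})\big).$$

Let $\omega$ be the exponent of $f$ supplied by the induction. For large $h$, the new value has the exponents $1/3$ and $(h+\omega)/3$ in $t$. The first completes the step when $j=0$, and the second when $j\ge1$. ■

## V. Lower Bounds for Friction Laws

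For rational $p>2$ and $\varepsilon>0$, consider the point contact or soft finger law

$$L=\{\tau:\ |\tau|^2+\varepsilon|\tau_1|^p\le1\}.\tag{12}$$

It is semialgebraic and symmetric in each coordinate. The defining function has Hessian at least $2I$, so the limit surface has positive curvature everywhere. For every integer $k<p$, the surface is of class $C^k$ and tends to the unit sphere in the $C^k$ topology as $\varepsilon\to0$.

*Theorem V.1:* Let $p=a/b>2$ be in lowest terms, let $q$ be a prime dividing $b$, and let $\varepsilon>0$. If $K$ is the friction cone of (12), then for $N$ fingers

$$N(\lceil\log_2q\rceil-1)\le\operatorname{str}(K^N)\le N(\lceil\log_2a\rceil+3),$$

$$N(\lceil\log_2q\rceil-1)\le\operatorname{aux}(K^N)\le N(\lceil\log_2a\rceil+1).$$

*Proof:* By Theorem II.1 we may take $N=1$. For the lower bounds, set the last coordinate to zero in the soft finger case.

A lift of $K$ with $s$ auxiliary variables expresses

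$$\min\{x:(1,t,x)\in K\}=-\sqrt{1-t^2-\varepsilon t^p}$$

as the value of a program (9) in $s+1$ variables. The exponent $p$ appears in this series. Theorem III.1 gives $q\le2^{s+1}$.

By Lemma II.1, a formulation with $s$ structural constraints similarly expresses

$$f(t)=\min\{y:(y,-t,-1)\in K^*\}=\max_u\Big(tu+\sqrt{1-u^2-\varepsilon|u|^p}\Big)$$

by a program in $s+1$ variables. Since $p>2$, the stationarity equation shows that the maximizer is $u=t(1+o(1))$. The same is true for $\varepsilon=0$, when the maximum is $\sqrt{1+t^2}$. Near $u=0$, the two objectives differ by $(\varepsilon/2+o(1))|u|^p$. Evaluating each at the maximizer of the other gives

$$f(t)=\sqrt{1+t^2}-(\varepsilon/2+o(1))t^p.$$

Thus $q$ occurs in $f$, and again $q\le2^{s+1}$.

For the upper bounds, put $l=\lceil\log_2a\rceil$ and

$$\begin{aligned}\mathcal C&=\{(u,v,w):v,w\ge0,\ |u|^p\le vw^{p-1}\},\\ \mathcal Q&=\{(\tau,g,h):g,h\ge0,\ |\tau|^2\le gh\}.\end{aligned}$$

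Lemma IV.1, with one more variable to bound $|u|$, gives $\operatorname{aux}(\mathcal C)\le l$. A Schur complement gives $\operatorname{aux}(\mathcal Q)=0$. Each cone is linearly isomorphic to its dual, by the weighted arithmetic–geometric mean inequality. Hence $\operatorname{str}(\mathcal C)\le l$ and $\operatorname{str}(\mathcal Q)=0$.

Now $(c_1,\tau)\in K$ if and only if, for some $v$,

$$(\tau_1,v,c_1)\in\mathcal C,\qquad(\tau,c_1,c_1-\varepsilon v)\in\mathcal Q.$$

This gives $\operatorname{aux}(K)\le l+1$. The same equivalence holds for the interiors of the three cones. The pairs of this form are cut out of $\mathcal C\times\mathcal Q$ by three linear equations, so $\operatorname{str}(K)\le l+3$. ■

Take $p=k+1/q$, with $k\ge2$ fixed. The upper and lower bounds then differ by at most $\lceil\log_2(k+1)\rceil+4$ per finger, while both grow with $q$. For every $\varepsilon>0$, an exact formulation (1) of the friction constraints of the hand leads to

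$$m\ge6+N(\lceil\log_2q\rceil-1)$$

equations. At $\varepsilon=0$, the formulation of [2] has $m=6$.

## VI. Conclusion

The elimination of structural constraints in [2] does not extend to all nearby friction laws, even if a fixed number of constraints per finger and matrices of any size are allowed. Positive curvature and any finite degree of smoothness do not help. For the laws (12) with prime denominator, we have determined the number needed per finger up to an additive $O(\log p)$.

These bounds concern exact descriptions of the friction cones, made independently of the grasp map. They do not apply to approximate friction models, and they count equations rather than arithmetic operations. The underlying prime bound holds for semidefinite programs in general. It remains open which composite denominators are possible with a given number of variables.
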